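# Sharp Gevrey thresholds for a class of infinite-order variational problems of Herglotz type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the order can be raised in the necessary conditions of Santos, Martins and Torres for Herglotz problems. Our Lagrangians are sums of a finite-order $C^1$ term and a strongly convex function, with Lipschitz gradient, of infinitely many derivatives. The $k$th derivative carries a weight of at most $A^kk^{-sk}$. For $s>1$, the DuBois–Reymond condition and Noether's theorem hold inside the time interval, with the multipliers of the adjoint system. For $s>2$, if the first term is analytic and the second is quadratic, the Euler–Lagrange series and the explicit series for the multipliers also converge pointwise. Both thresholds are sharp. In particular, for $s=2$ we construct a global minimizer of a quadratic problem along which these last series diverge almost everywhere.

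## 1. Introduction

In Herglotz's variational principle [7], the action is defined by a differential equation. The problem of order $n$ reads

$$
\begin{gathered}
z(b)\longrightarrow\text{extr},\\
\dot z(t)=L(t,x(t),\dot x(t),\dots,x^{(n)}(t),z(t)),\quad t\in[a,b],\\
z(a)=\gamma,\qquad x^{(k)}(a)=\alpha_k\quad(0\le k<n),
\end{gathered}\tag{$H_n$}
$$

where $x(t)\in\mathbb R^m$. When $L$ does not contain $z$, this is a classical problem with a free right endpoint.

Georgieva and Guenther [5] proved a Noether theorem for $n=1$. Santos, Martins and Torres introduced $(H_n)$ in [12] and treated it by optimal control in [13]. Along an extremizer, put

$$
\psi_z(t)=\exp\int_t^b\frac{\partial L}{\partial z}\,d\theta,\qquad P_k=\psi_z\frac{\partial L}{\partial x^{(k)}}.
$$

The Pontryagin multipliers of [13] solve the adjoint system with transversality conditions

$$
\psi_0=0,\qquad \dot\psi_{j+1}=-\psi_j-P_j,\qquad \psi_{j+1}(b)=0. \tag{1}
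$$

They are also given explicitly by

$$
\psi_j=-\sum_{k=j}^{n}(-1)^{k-j}\frac{d^{k-j}}{dt^{k-j}}P_k. \tag{2}
$$

The case $j=0$ of (2) is the Euler–Lagrange equation. The two main results of [13] are the DuBois–Reymond condition

$$
\frac d{dt}\Big(\sum_{j=1}^n\psi_j\cdot x^{(j)}+\psi_zL\Big)=\psi_z\frac{\partial L}{\partial t} \tag{3}
$$

and the constancy, for a symmetry with generators $T,X_0,Z$, of

$$
\sum_{j=1}^n\psi_j\cdot X_{j-1}+\psi_zZ-\Big(\sum_{j=1}^n\psi_j\cdot x^{(j)}+\psi_zL\Big)T,
\qquad X_k=\dot X_{k-1}-x^{(k)}\dot T. \tag{4}
$$

Later work allows time delays [14] and, for $n=1$, absolutely continuous minimizers [1]. The order remains finite. Classical Lagrangians of infinite order have an existence theory, due to Dubinskij [2], and a geometric Noether formalism [15]. In physics their conserved quantities are written by putting $n=\infty$ in the finite-order formulas; see [10] and [6, Sec. 4.2]. We know of no earlier sharp condition for these series to converge along extremizers, even when $L$ is independent of $z$.

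We study the problem $(H_\infty)$ for the Lagrangians specified in (A) below. The derivative $x^{(k)}$ enters with a weight $w_k$ satisfying

$$
w_k\le A^kk^{-sk}\qquad(k\ge1). \tag{$G_s$}
$$

The descriptions (1) and (2) of the multipliers agree in finite order, but they have different ranges of validity in infinite order.

- With the multipliers (1), the laws (3) and (4) hold on $(a,b)$ whenever $s>1$. They can fail for $s=1$.
- If the finite-order part of $L$ is analytic and the rest is quadratic, (2) holds pointwise on $(a,b)$ whenever $s>2$. For $s=2$, it can diverge almost everywhere, for every $j$.

The failure at $s=1$ comes simply from quasi-analyticity. The failure at $s=2$ is our main example, and the idea behind it is the following. Two terms of $L$ with orders comparable to $K$ balance at a frequency near $K^s$. They create a boundary layer that decays like $\exp(-cK^{s-1}(t-a))$, while the $K$th term of (2) amplifies it by $e^{c'K}$. These rates match at $s=2$. The principle that complex zeros of a symbol limit the regularity of solutions is classical [3].

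Section 2 sets up the spaces and proves three local estimates. Section 3 contains the weak Euler–Lagrange equation (Theorem 3.2), the DuBois–Reymond condition (Theorem 3.4), Noether's theorem (Theorem 3.6), the pointwise form of (2) (Theorem 3.7) and the counterexamples (Proposition 3.8 and Theorem 3.9). Section 4 concludes.

## 2. Preliminaries

Fix weights $w_k\ge0$ satisfying $(G_s)$, with $w_0=1$ and infinitely many $w_k$ positive. Let $E$ be the Hilbert space of families $y=(y_k)_{w_k>0}$, $y_k\in\mathbb R^m$, with norm $|y|^2=\sum w_k^2|y_k|^2$. For smooth $u$, write $\mathcal Ju=(u^{(k)})_{w_k>0}$. We assume throughout:

> **(A)** $L=L_0(t,x,\dots,x^{(r)},z)+\Phi(\mathcal Jx)$, where $r$ is finite, $L_0$ is $C^1$ and $\Phi\in C^1(E)$. The gradient $\nabla\Phi$ is Lipschitz, and $\langle\nabla\Phi(y)-\nabla\Phi(y'),y-y'\rangle\ge c|y-y'|^2$ for some $c>0$.

No convexity or growth condition is imposed on $L_0$.

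For a compact interval $I$, let $\|\cdot\|_I$ be the $L^2$ norm and $I^\delta$ the closed $\delta$-neighbourhood. Put

$$
[u]_I=\|\mathcal Ju\|_I=\Big(\sum_k w_k^2\|u^{(k)}\|_I^2\Big)^{1/2}.
$$

We omit the subscript when $I=[a,b]$. Sobolev's inequality gives

$$
\sup_I|u^{(p)}|\le C_p[u]_I, \tag{5}
$$

uniformly over intervals whose length is bounded below. Hence $W=\{u\in C^\infty[a,b]:[u]<\infty\}$ is a Hilbert space, one of the spaces of [2]. Let $W_0$ consist of its elements that vanish at $a$ with all derivatives, and $W_c$ of those with compact support in $(a,b)$. We write $u\in W_{\rm loc}$ if $u$ is smooth on $(a,b)$ and $[u]_I<\infty$ for every compact $I\subset(a,b)$.

We shall use the bound

$$
\sum_{k\ge0}y^kk^{-\nu k}\le2\exp\big(\nu(2y)^{1/\nu}\big)\qquad(y,\nu>0), \tag{6}
$$

which follows from $(c/k)^k\le e^c$. Also, for smooth compactly supported $v$, the sequence $\|v^{(k)}\|$ is log-convex, by integration by parts.

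Suppose now that $s>1$, and fix $\sigma\in(1,s)$. A *Gevrey test function* is a $v\in C_c^\infty(a,b)$ with $|v^{(k)}|\le C^{k+1}k!^\sigma$. Such functions belong to $W_c$, and nonzero nonnegative ones exist [8, Thm. 1.3.5]. Mollifying an indicator function gives, for $0<\delta\le1$, a cutoff $\chi=\chi_{I,\delta}$ with values in $[0,1]$. It equals $1$ near $I$, is supported in $I^\delta$, and satisfies $|\chi^{(p)}|\le(C_0/\delta)^pp!^\sigma$, where $C_0\ge1$ depends only on $\sigma$. Consequently,

$$
\binom kp|\chi^{(p)}|\le(C_0k^\sigma/\delta)^p\qquad(0\le p\le k). \tag{7}
$$

The first lemma is an interior inequality of Landau–Kolmogorov type. We need its explicit dependence on $k$.

**Lemma 2.1 (Interpolation).** *Let $y$ be smooth on $I^\delta$, let $0\le i\le k$, and let $R\ge2k/\delta$ be positive. Then*

$$
\|y^{(i)}\|_I\le R^{i-k}\|y^{(k)}\|_{I^\delta}+(4R)^i\|y\|_{I^\delta}.
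$$

*Proof.* We may assume $k\ge1$. Let $u$ be smooth on $[-1,1]$, with coefficients $c_l$ in the orthonormal Legendre basis. Orthogonality of the associated Legendre functions gives

$$
U_i:=\int_{-1}^1(1-\theta^2)^i|u^{(i)}|^2d\theta=\sum_l|c_l|^2\prod_{p=0}^{i-1}(l-p)(l+p+1).
$$

Put $\Lambda=\delta R/2\ge k$. If $l\ge2\Lambda$, every factor with $p<k$ is at least $\Lambda^2$. If $l<2\Lambda$, the product is at most $(6\Lambda^2)^i$. Therefore

$$
U_i\le\Lambda^{2(i-k)}U_k+(6\Lambda^2)^iU_0.
$$

Apply this to $u(\theta)=y(t_0+\delta\theta/2)$ and integrate over $t_0\in I^{\delta/2}$. The numbers $\int_{-1}^1(1-\theta^2)^id\theta$ decrease with $i$ and are at least $2/(i+1)$. We obtain

$$
\|y^{(i)}\|_I^2\le R^{2(i-k)}\|y^{(k)}\|_{I^\delta}^2+(i+1)(6R^2)^i\|y\|_{I^\delta}^2,
$$

which implies the claim. ∎

**Lemma 2.2 (Cutting off).** *Let $y$ be smooth on $I^{2\delta}\subset[a,b]$ and let $\chi=\chi_{I,\delta}$. For $N\ge0$ and $k\ge1$, put $M=N+k$ and $\beta=C_0M^\sigma/\delta$. If $R\ge2\beta$, then*

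$$
\|(\chi y^{(N)})^{(k)}-\chi y^{(M)}\|
\le2\beta\min\big\{\|y^{(M-1)}\|_{I^{2\delta}},\,R^{-1}\|y^{(M)}\|_{I^{2\delta}}\big\}+(4R)^M\|y\|_{I^{2\delta}}.
$$

*In particular, $[\chi y]\le C_\delta[y]_{I^{2\delta}}$.*

*Proof.* By (7), the left side is at most $\sum_{p=1}^k\beta^p\|y^{(M-p)}\|_{I^\delta}$. Apply Lemma 2.1 with top order $M-1$ or $M$, and sum the geometric series. For the last assertion, take $N=0$ and $R=2\beta$, and use $(G_s)$ and (6). ∎

**Lemma 2.3 (Gain of a derivative).** *Let $u\in W_{\rm loc}$, let $\psi\in C^1(a,b)$ be positive, and let $g\in H^1_{\rm loc}((a,b);E)$. Suppose that $G=\psi\nabla\Phi(\mathcal Ju)+g$ satisfies*

$$
\int_a^b\langle G,\mathcal Jv\rangle\,dt=0\qquad(v\in W_c). \tag{8}
$$

*Then $\dot u\in W_{\rm loc}$.*

*Proof.* Fix a compact interval $I_0\subset(a,b)$. Put $\delta_i=c(i+1)^{-2}$ and $I_{i+1}=I_i^{2\delta_i}$. For small $c$, the closure of $\bigcup I_i$ lies in the interior of a compact interval $I^*\subset(a,b)$.

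For small $h\neq0$, let $u_h=(u(\cdot+h)-u)/h$ and $\eta_i=1+[u_h]_{I_i}$. The constants below are independent of $h$ and $i$. With $\chi=\chi_{I_i,\delta_i}$, write

$$
\mathcal J(\chi u_h)=\chi\mathcal Ju_h+\mathcal C.
$$

Choose $\sigma_1\in(\sigma,s)$ and put $\vartheta=\sigma/\sigma_1<1$. Apply Lemma 2.2 with $N=0$ and $R=2C_0k^{\sigma_1}/\delta_i$. We have $\|u_h^{(k-1)}\|_{I_{i+1}}\le\|u^{(k)}\|_{I^*}$. Bounding the minimum by a weighted geometric mean gives

$$
\|\mathcal C_k\|\le\frac C{\delta_i}\|u^{(k)}\|_{I^*}^{1-\vartheta}\|u_h^{(k)}\|_{I_{i+1}}^{\vartheta}+C\Big(\frac{Ck^{\sigma_1}}{\delta_i}\Big)^k.
$$

By Hölder's inequality and (6), $\|\mathcal C\|\le e^{C(i+1)^p}\eta_{i+1}^\vartheta$, where $p=2/(s-\sigma_1)$.

By (A), the difference quotient $G_h$ satisfies

$$
|G_h|\le C|\mathcal Ju_h|+b_h,\qquad
\langle G_h,\mathcal Ju_h\rangle\ge c|\mathcal Ju_h|^2-b_h|\mathcal Ju_h|,
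$$

with $\|b_h\|_{I_{i+1}}\le C$. Equation (8) gives $\int\langle G_h,\chi\mathcal Ju_h+\mathcal C\rangle=0$. Hence $\eta_i^2\le e^{C(i+1)^p}\eta_{i+1}^{1+\vartheta}$, that is,

$$
\log\eta_i\le C(i+1)^p+\tfrac{1+\vartheta}2\log\eta_{i+1}.
$$

For fixed $h$ the sequence $(\eta_i)$ is bounded. Iteration therefore bounds $\eta_0$ independently of $h$. Letting $h\to0$, Fatou's lemma gives $[\dot u]_{I_0}<\infty$. ∎

## 3. Main results

We first say what a solution of the infinite-order problem is.

**Definition 3.1 (Admissible pair and extremizer for $(H_\infty)$).** A pair $(x,z)$ is *admissible* if $x\in W$, $z$ is absolutely continuous, $\dot z=L$ almost everywhere, $z(a)=\gamma$, and $x^{(k)}(a)=\alpha_k$ for all $k\ge0$. It is an *extremizer* if it minimizes or maximizes $z(b)$ among the admissible pairs in some uniform neighbourhood of $(x,z)$.

If fewer initial derivatives are prescribed, an extremizer is still one in this sense, for its own initial data. The positive results below therefore cover that case too.

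From now on, $\psi_j$ denotes the solution of (1). By (A),

$$
\|P_k\|\le w_kp_k\quad(k>r),\qquad\text{with }\sum p_k^2<\infty. \tag{9}
$$

The first assertion below is the usual weak formulation, in the spirit of [2, 9]. It says that (2) holds when tested against Gevrey functions, so that $\psi_j/\psi_z$ depends locally on $(x,z)$. The estimate (11) is what makes the conservation laws converge.

**Theorem 3.2 (Weak Euler–Lagrange equation and multipliers).** *Assume (A) and $(G_s)$ with $s>1$, and let $(x,z)$ be an extremizer. For $j\ge0$ and every Gevrey test function $v$,*

$$
\int_a^b\psi_j\cdot v\,dt=-\sum_{k\ge j}\int_a^bP_k\cdot v^{(k-j)}dt. \tag{10}
$$

*For each compact interval $I\subset(a,b)$ there is a constant $C$ such that*

$$
\|\psi_j\|_I\le CR^{-j}\Big(1+\sum_{k\ge0}\|P_k\|R^k\Big)\qquad(j\ge1,\ R>0). \tag{11}
$$

*Proof.* Let $h\in W_0$. The map $\varepsilon\mapsto\Phi(\mathcal Jx+\varepsilon\mathcal Jh)$ is $C^1$ into $L^1$. So the action $z_\varepsilon$ of $x+\varepsilon h$ exists for small $\varepsilon$ and is $C^1$ in $\varepsilon$ for the uniform norm. Solving its linearized equation gives

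$$
0=\partial_\varepsilon z_\varepsilon(b)\big|_{\varepsilon=0}=\sum_{k\ge0}\int_a^bP_k\cdot h^{(k)}dt. \tag{12}
$$

For any smooth $h$, system (1) gives

$$
\frac d{dt}\sum_{i=1}^j\psi_i\cdot h^{(i-1)}=\psi_j\cdot h^{(j)}-\sum_{k<j}P_k\cdot h^{(k)}. \tag{13}
$$

Let $v\in C_c^\infty(a,b)$, and suppose that its $j$-fold primitive $h$ from $a$ belongs to $W$. Integrating (13) and using (12) yields (10). This applies in particular to Gevrey test functions.

To prove (11), take a smooth $\varphi$ supported in $I$ with $\|\varphi\|=1$. Define $f$ by its Fourier transform,

$$
\hat f(\xi)=(i\xi)^{-j}\,\mathbf 1_{|\xi|>R}\,\hat\varphi(\xi),
$$

and put $\varphi_0=\varphi-f^{(j)}$. Plancherel's theorem gives $\|f^{(k)}\|_{\mathbb R}\le R^{k-j}$ for $k\le j$, and $\|\varphi_0^{(l)}\|_{\mathbb R}\le R^l$ for all $l$. Outside $I$ we have $f^{(j)}=-\varphi_0$. Thus $\|f^{(k)}\|_{\mathbb R\setminus I}\le R^{k-j}$ for every $k$.

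Fix $\chi=\chi_{I,\delta}$ supported in $(a,b)$, and set $h=\chi f$ and $v=\varphi-h^{(j)}$. Then $v=\varphi_0$ on $I$, and $v=-h^{(j)}$ outside $I$. By (7), both $\|h^{(k)}\|$ for $k<j$ and $\|v^{(k-j)}\|$ for $k\ge j$ are at most

$$
2R^{-j}\sum_{p=0}^k(C_0k^\sigma/\delta)^pR^{k-p}\le4R^{-j}\big(R^k+(2C_0k^\sigma/\delta)^k\big).
$$

In particular, the $j$-fold primitive of $v$ lies in $W$, so (10) holds for $v$. Adding the integral of (13), we get

$$
\int\psi_j\cdot\varphi=\sum_{k<j}\int P_k\cdot h^{(k)}-\sum_{k\ge j}\int P_k\cdot v^{(k-j)}.
$$

The sum $\sum_k\|P_k\|(2C_0k^\sigma/\delta)^k$ is finite by (9) and $(G_s)$. Taking the supremum over $\varphi$ proves (11). ∎

**Lemma 3.3 (Lagrange identity of infinite order).** *Under the hypotheses of Theorem 3.2, let $Q\in W_{\rm loc}$. Then $\sum_{j\ge1}\psi_j\cdot Q^{(j-1)}$ converges locally uniformly on $(a,b)$. Its sum is locally absolutely continuous, with derivative $-\sum_{k\ge0}P_k\cdot Q^{(k)}$.*

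*Proof.* Fix $I$ and $\chi=\chi_{I,\delta}$ with $I^{2\delta}\subset(a,b)$. The sequence

$$
m_k=\|(\chi Q)^{(k)}\|+k!^\sigma
$$

is log-convex. By Lemma 2.2 and (9), $\sum\|P_k\|m_k<\infty$. Put $R_j=m_j/m_{j-1}$. Log-convexity gives

$$
R_j\ge(m_j/m_0)^{1/j}\ge cj^\sigma,\qquad
m_jR_j^{k-j}\le\min\{m_k,\ m_{k+1}/R_j\}\quad(k\ge0).
$$

Take $R=R_j$ in (11). Dominated convergence in $k$ shows that $m_j\|\psi_j\|_I\to0$. Therefore

$$
\|\psi_j\cdot Q^{(j)}\|_{L^1(I)}\to0,\qquad
\|\psi_j\cdot Q^{(j-1)}\|_{L^1(I)}\le C/R_j\le Cj^{-\sigma}.
$$

Since $\sigma>1$, the partial sums of the series converge in $L^1(I)$. By (13), their derivatives converge in $L^1(I)$ to the stated expression. Convergence in $W^{1,1}(I)$ implies uniform convergence. ∎

**Theorem 3.4 (DuBois–Reymond condition for $(H_\infty)$).** *Assume (A) and $(G_s)$ with $s>1$. Every extremizer has $\dot x\in W_{\rm loc}$. The series $\sum_{j\ge1}\psi_j\cdot x^{(j)}$ converges locally uniformly on $(a,b)$. With $n=\infty$, the expression in parentheses in (3) is locally absolutely continuous, and (3) holds almost everywhere.*

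*Proof.* Choose $n_0>r$ with $w_{n_0}>0$. Put $q_0=0$, and for $k<n_0$ let

$$
\dot q_{k+1}=-q_k-\psi_z\frac{\partial L_0}{\partial x^{(k)}},\qquad q_{k+1}(b)=0.
$$

As in (13), the contribution of $L_0$ to (12) equals $\int q_{n_0}\cdot h^{(n_0)}$ for $h\in W_c$. Let $g(t)\in E$ have the entry $w_{n_0}^{-2}q_{n_0}(t)$ in position $n_0$ and zeros elsewhere. Then $g$ and $\psi_z$ are $C^1$, and (8) holds for

$$
G=\psi_z\nabla\Phi(\mathcal Jx)+g. \tag{14}
$$

Lemma 2.3 gives $\dot x\in W_{\rm loc}$, so $\mathcal Jx\in H^1_{\rm loc}((a,b);E)$. By the chain rule,

$$
\frac{dL}{dt}=\frac{\partial L}{\partial t}+\sum_k\frac{\partial L}{\partial x^{(k)}}\cdot x^{(k+1)}+\frac{\partial L}{\partial z}L. \tag{15}
$$

Now apply Lemma 3.3 with $Q=\dot x$, and use $\dot\psi_z=-\psi_z\,\partial L/\partial z$. ∎

We use the infinitesimal form of the invariance condition (ii) of [13]. It is needed only along the pair under consideration.

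**Definition 3.5 (Invariance for $(H_\infty)$).** Evaluate the generators $T,X_0,Z$ along an admissible pair. Suppose that $T$ and $X_0$ are smooth and $Z$ is locally absolutely continuous on $(a,b)$, and define $X_k$ as in (4). The problem is *invariant along the pair* if $(X_k)_k\in L^2_{\rm loc}((a,b);E)$ and

$$
\dot Z=\frac{\partial L}{\partial t}T+\sum_k\frac{\partial L}{\partial x^{(k)}}\cdot X_k+\frac{\partial L}{\partial z}Z+L\dot T\quad\text{a.e.} \tag{16}
$$

This covers translations of $t$ or $x$ and rotations of $x$ that preserve $L$. It also covers the scaling $T=0$, $X_0=x$, $Z=2z$ of $L=\frac12|\mathcal Jx|^2-\nu z$.

**Theorem 3.6 (Noether's theorem for $(H_\infty)$).** *Assume (A) and $(G_s)$ with $s>1$, and let the problem be invariant along an extremizer. Then both series in (4), with $n=\infty$, converge locally uniformly on $(a,b)$, and the quantity (4) is constant there.*

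*Proof.* Put $Q=X_0-T\dot x$. Induction gives $Q^{(k)}=X_k-Tx^{(k+1)}$, so $Q\in W_{\rm loc}$ by Theorem 3.4. Convergence follows from that theorem and Lemma 3.3. The quantity (4) equals

$$
\sum_{j\ge1}\psi_j\cdot Q^{(j-1)}+\psi_z(Z-LT).
$$

By (15) and (16), the second term has derivative $\sum_kP_k\cdot Q^{(k)}$. By Lemma 3.3, the first has the opposite derivative. ∎

We turn to the explicit formula (2). The proof adapts the method of nested domains of Morrey and Nirenberg [11] and Friedman [4] to infinite order.

**Theorem 3.7 (Pointwise Euler–Lagrange equation for $(H_\infty)$).** *Assume (A) and $(G_s)$ with $s>2$. Let $L_0$ be real analytic and let $\Phi(y)=\frac12\langle Sy,y\rangle$ with $S$ self-adjoint. Along every extremizer and for every $j\ge0$, the series (2) with $n=\infty$ converges to $\psi_j$, absolutely and locally uniformly on $(a,b)$.*

*Proof.* Choose $\sigma\in(1,s-1)$ and put $\tau=1+\sigma$, so that $2<\tau<s$. We show that $\mathcal Jx$ and $\psi_z$ belong locally to the Gevrey class of order $\tau$.

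*Step 1: smoothness.* With $q_k$ as in the proof of Theorem 3.4, the vector

$$
Y=(t,x,\dots,x^{(r)},z,\psi_z,q_1,\dots,q_{n_0})
$$

solves $\dot Y=\mathcal F(Y)+\Xi$, where $\mathcal F$ is analytic. The only nonzero entries of $\Xi$ are $x^{(r+1)}$ and $\Phi(\mathcal Jx)$, in the equations for $x^{(r)}$ and $z$.

Suppose that $\mathcal Jx\in H^N_{\rm loc}$, which is true for $N=1$. Then $Y\in C^N$, and hence $\psi_z,g\in C^{N+1}$. By translating the test function, we see that (8) also holds for the $N$th derivative of (14). This derivative is $\psi_zS\mathcal Jx^{(N)}+g_N$, where

$$
g_N=g^{(N)}+\sum_{l=1}^N\binom Nl\psi_z^{(l)}S\mathcal Jx^{(N-l)}\in H^1_{\rm loc}. \tag{17}
$$

Lemma 2.3 gives $\mathcal Jx\in H^{N+1}_{\rm loc}$. Thus $\mathcal Jx$ and $Y$ are smooth on $(a,b)$.

*Step 2: the induction hypothesis.* Fix a compact interval $I\subset(a,b)$. For $0<d\le\min\{1,|I|/4\}$, let $I_d$ be $I$ shortened by $d$ at each end. Since $s-\sigma>1$, we can choose $\kappa>0$ with

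$$
\kappa':=\frac{1+\kappa}{s-\sigma}<\kappa.
$$

For $0<\rho_0\le1$, put

$$
\rho=\rho_0e^{-d^{-\kappa}},\qquad\mu_n(d)=\rho^{-n}n!^\tau,\qquad e_N(d)=[x^{(N)}]_{I_d},\qquad B=1+[x]_I+[\dot x]_I.
$$

We claim that, for small $\rho_0$,

$$
e_{n+1}(d)\le B\mu_n(d)\qquad\text{for all }n\ge0\text{ and all }d. \tag{18}
$$

This holds for $n=0$. Let $n\ge1$, assume (18) for smaller indices, and put $N=n+1$. The constants in Steps 3 and 4 do not depend on $n$, $d$ or $\rho_0$.

*Step 3: the lower-order terms.* For $l<n$, Sobolev's inequality gives $\sup_{I_d}|\mathcal Jx^{(l)}|\le C(e_l+e_{l+1})\le C\mu_l$. Leibniz's rule, the bound $\sum_p\binom lp^{-1}\le3$ and (5) then give $\sup_{I_d}|\Xi^{(l)}|\le C\mu_l$ for $l<n$. Define

$$
|f|_p=\sum_{i=1}^p\mu_i^{-1}\sup_{I_d}|f^{(i)}|.
$$

Since $\mu_{i-1}/\mu_i=\rho\,i^{-\tau}$, the equation for $Y$ yields

$$
|Y|_p\le C\rho\,\big(1+|\mathcal F(Y)|_{p-1}\big)\qquad(1\le p\le n).
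$$

Cauchy's estimates for $\mathcal F$ on the compact set $Y(I)$ and Faà di Bruno's formula give

$$
|\mathcal F(Y)|_p\le\sum_{i\ge1}C^{i+1}|Y|_p^i.
$$

For small $\rho_0$, induction on $p$ shows that $|\mathcal F(Y)|_n\le C\rho$. The functions $\dot\psi_z$ and $\dot q_{n_0}$ are entries of $\mathcal F(Y)$. Hence, on $I_d$,

$$
|\psi_z^{(l)}|\le C\mu_{l-1}\quad(1\le l\le n),\qquad|\psi_z^{(N)}|+|g^{(N)}|\le C\rho\mu_n. \tag{19}
$$

We have $\binom Nl\le N\binom{n-1}{l-1}$ for $1\le l\le n$. So these terms of (17) have total norm at most

$$
CN\mu_{n-1}\sum_{l=1}^n\binom{n-1}{l-1}^{1-\tau}\le C\rho\mu_n.
$$

Together with (19), this gives $\|g_N\|_{I_d}\le C\rho_0\mu_n(d)$ for every $d$.

*Step 4: the energy estimate.* Put $\delta=c_0d^{1+\kappa}/N$ and $d'=d-2\delta$. Choose $c_0$, depending only on $\kappa$, so that $d'\ge d/2$ and $\mu_n(d')\le2\mu_n(d)$. With $\chi=\chi_{I_d,\delta}$, write $\mathcal J(\chi x^{(N)})=\chi\mathcal Jx^{(N)}+\mathcal C$. Test the differentiated equation with $\chi x^{(N)}$. Coercivity and Young's inequality give

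$$
e_N(d)\le\tfrac18e_N(d')+C_1\big(\|\mathcal C\|+\|g_N\|_{I_{d'}}\big),\qquad C_1\ge1.
$$

Lemma 2.2 with $y=x$ and $R=16C_1\beta$ gives

$$
\|\mathcal C\|\le\frac{e_N(d')}{8C_1}+C\Sigma,\qquad
\Sigma=\sum_kw_k\Big(\frac{C(N+k)^\sigma}{\delta}\Big)^{N+k}.
$$

Use $(N+k)^{N+k}\le2^{N+k}N^Nk^k$ and (6), followed by $s-\sigma>1$ and $\kappa'<\kappa$. We find

$$
\Sigma\le\Big(\frac{CN^\sigma}\delta\Big)^N\exp\big(C\delta^{-1/(s-\sigma)}\big)
\le N^{\tau N}\exp\big(CNd^{-\kappa'}\big)\le(C\rho_0)^n\mu_n(d).
$$

The number $\mathcal E=\sup_de_N(d)/\mu_n(d)$ is finite by Step 1. For small $\rho_0$ we have shown that $\mathcal E\le\frac12\mathcal E+C\rho_0$. Thus $\mathcal E\le1\le B$ once $\rho_0$ is small enough, independently of $n$. This proves (18).

*Step 5: convergence.* By (18) and (19), on every compact subinterval the $l$th derivative of $\psi_zS\mathcal Jx$ has norm at most $C^{l+1}l!^\tau$. For $k>r$ and $j\le k$, it follows that

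$$
|P_k^{(k-j)}|\le w_kC^{k+1}k!^\tau\le C(AC)^kk^{(\tau-s)k}.
$$

This is summable in $k$. Integrating by parts in (10) identifies the sum of the series (2) with $\psi_j$. ∎

It remains to show that neither threshold can be improved.

**Proposition 3.8 (Failure at $s=1$).** *Theorems 3.4 and 3.6 are false for $s=1$.*

*Proof.* Take $m=1$, $[a,b]=[0,5]$, $w_k=1/k!$ and $L=\frac12|\mathcal Jx|^2$. This problem is invariant under time translations. Every element of $W$ is analytic. It is therefore the only admissible function for its own initial data, and so is an extremizer.

For $x=1/(t+2)$ we have $P_k=(-1)^k(t+2)^{-k-1}/k!$. Solving (1) and applying the binomial theorem gives

$$
\psi_j(t)x^{(j)}(t)=\frac{(-1)^jj}{(t+2)^{j+1}}\int_t^5\Big(\theta-t-\frac1{\theta+2}\Big)^{j-1}\frac{d\theta}{\theta+2}.
$$

For $0\le t\le1$ we have $5-t-\frac17>t+2$. Hence these terms are unbounded as $j\to\infty$ through odd values. ∎

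Defining the multipliers by (2) does not help. For $x=t$ in the same problem, the energy is then $(t^2-1)/2$, which is not constant.

In our main example, by contrast, compactly supported variations exist and Theorems 3.2, 3.4 and 3.6 all apply.

**Theorem 3.9 (Failure at $s=2$).** *Let $m=1$, $[a,b]=[0,1]$, and*

$$
L=\frac12\sum_{k=1,3,9,27,\dots}\Big(\frac{27}{k^2}\Big)^{2k}\big(x^{(k)}\big)^2.
$$

*There are initial data for which $(H_\infty)$ has a unique global minimizer with the following property. For almost every $t\in(0,1)$ and every $j\ge0$,*

$$
\Big|\frac{d^{K-j}}{dt^{K-j}}P_K(t)\Big|>5^K\qquad\text{for all sufficiently large powers $K$ of }3.
$$

*Thus the Euler–Lagrange series and all the multiplier series (2) diverge almost everywhere. This includes the explicit Noether quantity $\psi_1$ of the translations of $x$.*

*Proof.* Put $w_k=(27/k^2)^k$ when $k$ is a power of $3$, $w_0=1$, and $w_k=0$ otherwise. Then $(G_2)$ holds, and (A) holds with $\Phi=\frac12|y|^2$ and $L_0=-\frac12x^2$. Let

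$$
\mathcal B(u,h)=\sum_{k\ge1}w_k^2\int_0^1u^{(k)}h^{(k)}dt.
$$

Then $z(1)=\gamma+\frac12\mathcal B(x,x)$, and $\mathcal B$ is coercive on $W_0$ by Poincaré's inequality. Each element of the closed subspace

$$
\mathcal M=\{x\in W:\mathcal B(x,h)=0\text{ for all }h\in W_0\}
$$

is therefore the unique global minimizer for its own initial data. Below, $K$ runs through the powers of $3$, and we allow complex-valued functions until the last step.

*Step 1: slowly decaying solutions.* For $k=3^pK$ we have $w_kK^{2k}=3^{(3-2p)k}$. This equals $27^K$ for $p=0$ and $p=1$. It is at most $3^{5K/3}$ for $p<0$, and at most $3^{-k}$ for $p\ge2$. So the entire function $F(\lambda)=\sum_{k\ge1}w_k^2(-\lambda^2)^k$ satisfies

$$
27^{-2K}F\big(iK^2e^{i\zeta/K}\big)\longrightarrow e^{2i\zeta}+e^{6i\zeta},
$$

locally uniformly in $\zeta\in\mathbb C$. The limit vanishes at $\zeta=\pi/4$. By Hurwitz's theorem, for large $K$ the function $F$ has a zero $\lambda_K$ with

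$$
\operatorname{Re}\lambda_K=-\big(\tfrac\pi4+o(1)\big)K,\qquad|\lambda_K|=K^2e^{o(1/K)}.
$$

Put $u_K(t)=27^{-K}e^{\lambda_Kt}$. The same comparison of terms gives

$$
|\mathcal Ju_K(t)|\le Ce^{t\operatorname{Re}\lambda_K}. \tag{20}
$$

*Step 2: correction at the free endpoint.* Let $c_K\in W_0$ solve $\mathcal B(c_K,h)=\mathcal B(u_K,h)$ for all $h\in W_0$. Then $y_K=u_K-c_K$ has real and imaginary parts in $\mathcal M$, and $[y_K]\le C$.

Fix $t_1\in(0,1)$. Take a cutoff $\chi_{I,\delta}$ with $I^{2\delta}\subset(t_1,1)$, and redefine it to be $1$ to the right of $I$. Call the result $\chi$. By Lemma 2.2, $[\chi h]\le C[h]$.

For $h\in W_0$, the function $(1-\chi)h$ vanishes with all derivatives at both endpoints. Termwise integration by parts gives

$$
\mathcal B(u_K,(1-\chi)h)=F(\lambda_K)\int_0^1u_K(1-\chi)h\,dt=0.
$$

Hence $|\mathcal B(u_K,h)|\le C[u_K]_{[t_1,1]}[h]$. By (20) and coercivity,

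$$
[c_K]\le e^{-\pi Kt_1/4+o(K)}\qquad\text{for every }t_1\in(0,1). \tag{21}
$$

*Step 3: the $K$th term.* Fix $t\in(0,1)$ and $j\ge0$. For $K\ge j$, put $\ell_K(u)=w_K^2u^{(2K-j)}(t)$. Up to sign, this is the term $k=K$ of (2) along $u$. Step 1 gives

$$
|\ell_K(u_K)|=27^Ke^{-\pi Kt/4+o(K)}. \tag{22}
$$

For any $u\in W$, let $v$ be its product with a fixed interior cutoff equal to $1$ near $t$. By Lemma 2.2,

$$
\|v^{(k)}\|\le C\,27^{-K}K^{2k}[u]
$$

for $k=K$ and $k=3K$. Log-convexity extends this to all $K\le k\le3K$. Since $|v^{(k)}(t)|^2\le2\|v^{(k)}\|\,\|v^{(k+1)}\|$, we obtain

$$
|\ell_K(u)|\le CK\,27^K[u].
$$

Apply this to $c_K$, using (21) with $t_1>t$. The result is negligible compared with (22). As $27e^{-\pi/4}>12$, it follows that

$$
|\ell_K(y_K)|\ge12^K\qquad\text{for all large }K. \tag{23}
$$

*Step 4: a single minimizer.* Let $\xi_K,\xi_K'$ be independent random variables, uniform on $[-1,1]$. Summing over the $K$ for which $y_K$ is defined, put

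$$
x=\sum_K2^{-K}\big(\xi_K\operatorname{Re}y_K+\xi_K'\operatorname{Im}y_K\big).
$$

The series converges in $W$, so $x\in\mathcal M$.

Fix $t$ and $j$. By (23), for large $K$ one of $\xi_K,\xi_K'$ occurs in $\ell_K(x)$ with a coefficient of modulus at least $6^K/2$. Conditioning on all the other variables gives

$$
\mathbb P\big(|\ell_K(x)|\le5^K\big)\le2(5/6)^K.
$$

By the Borel–Cantelli lemma, almost surely $|\ell_K(x)|>5^K$ for all large $K$. There are countably many $j$. By Fubini's theorem, almost every choice of $x$ has this property for almost every $t$ and all $j$. ∎

Rescaling time gives the same example for any constant $A>0$ in $(G_2)$, on an interval of length $A/27$.

## 4. Conclusion

For Lagrangians of the form (A), the results of [13] extend to infinite order, and their limits in the scale $(G_s)$ are exact. The DuBois–Reymond condition and Noether's theorem, written with the adjoint multipliers, hold for all such problems precisely when $s>1$. For analytic $L_0$ and quadratic $\Phi$, the Euler–Lagrange equation and the explicit multipliers are always valid pointwise precisely when $s>2$. Thus the optimal control form of the theory reaches strictly further than its explicit form.

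We have not determined the thresholds in scales finer than $(G_s)$, or whether Theorem 3.7 holds for nonquadratic analytic $\Phi$. The exponential kinetic operators of [10] have coefficients that decay too slowly to be covered.
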